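# State-Specific and Advantage Guarantees for Model-Based Value Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Röpke et al. bound the mean error of model-based value expansion by a model loss $\delta$ and a critic loss $L_V$. Their bound is minimised by using only the critic or only the model, and they ask for a state-specific version. We strengthen the theorem under the same hypotheses. A geometric mixture of rollout horizons satisfies the original bound and two sharper guarantees. First, it admits a bound at each state that improves on the usual inverse-probability bound by up to a factor of the horizon. Second, its advantage error is smaller than the original bound by the square root of the horizon, up to a logarithmic factor. At mean rollout length $2L_V/\delta$, the advantage error is of order $\delta+\sqrt{\delta L_V}$, again up to that factor. We determine the minimax advantage error up to universal constants, logarithm included, and show that no fixed horizon attains it. The state-specific bound is optimal up to a constant in every MDP.

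## KEYWORDS

Reinforcement learning, World models, Value expansion, Minimax bounds

## 1 INTRODUCTION

*Model-based value expansion* (MVE) estimates a value by following a learned model for $H$ steps and then consulting a critic [10]. For latent models, Röpke et al. [20, Theorem 6.1] control its mean error through *local losses*, which are averages over the states that the agent visits. Write $\delta$ for the combined reward and transition loss, $L_V$ for the critic loss and $\gamma$ for the discount factor. The best guarantee their theorem gives is

$$\ell=\min\{L_V,\ \delta/(1-\gamma)\},$$

attained at $H=0$ or $H=\infty$. It therefore shows no benefit from combining the model with the critic. The authors identify a state-specific extension as an open direction.

We show that the same losses contain more information. The mean value error cannot be reduced below order $\ell$ in general. However, when horizons are mixed geometrically, the error *varies slowly along real trajectories*. It cannot concentrate on a state that is seldom revisited, and most of it cancels when actions are compared.

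Our main result, Theorem 4.1, retains the bound of [20] and adds a state-specific bound and an advantage bound. With a mean rollout length of $2L_V/\delta$, the advantage error improves from order $\delta+\ell$ to order

$$\delta+\sqrt{\delta\,\ell\,\ln(1+D/\ell)},$$

where $D$ is the range of the values. The same rate can be reached without knowing $L_V$ (Proposition 4.3). We prove matching lower bounds against all estimators (Theorems 5.1 and 5.2), and show that the best fixed horizon can be worse by an unbounded factor (Proposition 5.3).

## 2 RELATED WORK

**Value expansion.** Geometric mixtures of horizons are the $\lambda$-returns of Sutton [23]. They are used for advantage estimation [21], in latent imagination [13], and by Bhardwaj et al. [3], who study the trade-off between model and critic under uniform error bounds. We claim no novelty for the estimator. Other methods adapt the horizon to the state using ensembles [4], density signals [12], or learned state-wise model errors, for which Xiao et al. [24] prove a state-wise bound. Our results need only aggregate losses. Unlike model-correction methods [6, 19], they use no further access to the real dynamics.

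**Guarantees from model losses.** Local losses control average value errors [8, 11] and support safe policy improvement [7]. The guarantees for individual states in [8, 11] divide the average bound by the probability of the state. Lobel and Parr [14] give the tight simulation lemma for values under uniform errors. Ariq and Ahmad [1] observe that model errors can cancel when policies are ranked. To our knowledge, neither the rate $\sqrt{\delta L_V}$ nor an optimal state-specific bound from local losses was known.

**Analytic tools.** Several ideas in our proofs are classical. Resolvents balance a norm against the norm of a generator in approximation theory [5], and Theorem 5.1 uses the two-point argument of optimal recovery [15]. Lemma A.1 is an $L_1$ relative of Stein's gradient estimates [9, 22] and of Neyman's entropy bound on martingale variation [17]. Square-root savings in the horizon also arise from the law of total variance [2]. Proposition 4.3 applies Morozov's discrepancy principle [16], and our hard instance is guided by the level-one inequality for Boolean functions [18].

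## 3 BACKGROUND

### 3.1 Markov Decision Processes

Let $\mathcal M$ be an MDP with countable state space $\mathcal S$, finite action space, transitions $\mathbf P$, bounded rewards $\mathcal R$ and discount $\gamma\in(0,1)$. Put $T=1/(1-\gamma)$. An encoder $\phi$ maps $\mathcal S$ to the states of a finite latent MDP with transitions $\bar{\mathbf P}$ and rewards $\bar{\mathcal R}$. A latent policy $\bar\pi$ acts in $\mathcal M$ through $\phi$. We write $V$, $Q$ and $A=Q-V$ for its real value, action-value and advantage functions.

Let $\xi$ be a stationary distribution of this policy. The notation $(s,a)\sim\xi$ means $s\sim\xi$ and $a\sim\bar\pi(\cdot\mid\phi(s))$. For bounded $u:\mathcal S\to\mathbb R$, define

$$\mathbf P_au(s)=\mathbb E_{s'\sim \mathbf P(\cdot\mid s,a)}u(s'),\qquad \mathbf Pu(s)=\mathbb E_{a\sim\bar\pi}\mathbf P_au(s),\qquad \|u\|=\mathbb E_{s\sim\xi}|u(s)|.$$

Stationarity gives $\|\mathbf Pu\|\le\|u\|$.

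### 3.2 Local Losses and Value Expansion

Given a latent critic $\bar V_\theta$, the local losses are

$$L_{\mathcal R}=\mathbb E_\xi\big|\mathcal R(s,a)-\bar{\mathcal R}(\phi(s),a)\big|,\qquad L_V=\|\bar V_\theta\circ\phi-V\|,$$

$$L_{\mathbf P}=\mathbb E_\xi\, d_{\rm TV}\big(\phi_\sharp\mathbf P(\cdot\mid s,a),\ \bar{\mathbf P}(\cdot\mid\phi(s),a)\big).$$

Here $\phi_\sharp$ denotes the pushforward, and $d_{\rm TV}$ is the Wasserstein distance for the discrete metric.

Let $\bar{\mathcal B}$ be the Bellman operator of $\bar\pi$ in the latent MDP. The $H$-step expansion is $\bar V_H=\bar{\mathcal B}^H\bar V_\theta$, with limit $\bar V_\infty$. Fix constants with

$$K\ge\max\bar V_H-\min\bar V_H\quad\text{and}\quad D\ge\sup_s|\bar V_H(\phi(s))-V(s)|\qquad\text{for all }H.$$

If all rewards lie in $[-1,1]$ and $|\bar V_\theta|\le T$, then $K=D=2T$ is valid. Set

$$\delta=L_{\mathcal R}+\gamma KL_{\mathbf P},\qquad B(h)=h\delta+\big(1-(1-\gamma)h\big)L_V .$$

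We take $\delta,L_V>0$. All our upper bounds remain valid when these two numbers are replaced throughout by positive upper estimates.

**Theorem 3.1** ([20, Theorem 6.1]). *For every $H$, with $h=(1-\gamma^H)/(1-\gamma)$,*

$$\|\bar V_H\circ\phi-V\|\le \frac{1-\gamma^H}{1-\gamma}\,\delta+\gamma^HL_V=B(h).$$

A latent value estimate $W$ is turned into action values and advantages by one model step:

$$\hat Q(z,a)=\bar{\mathcal R}(z,a)+\gamma\,\mathbb E_{z'\sim\bar{\mathbf P}(\cdot\mid z,a)}W(z'),\qquad \hat A(z,a)=\hat Q(z,a)-\mathbb E_{a'\sim\bar\pi}\hat Q(z,a').\tag{1}$$

Greedy action selection and policy gradients depend on $\hat Q$ only through $\hat A$. We measure the advantage error by

$$\operatorname{Err}(\hat A)=\mathbb E_{\xi}\big|\hat A(\phi(s),a)-A(s,a)\big|.$$

For $W=\bar V_H$, Theorem 3.1 yields $\operatorname{Err}(\hat A)\le2\delta+2B(h)$, and a value error of at most $B(h)/\xi(s)$ at state $s$. These are the baselines that we improve.

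## 4 EXPANDING OVER A GEOMETRIC HORIZON

### 4.1 Main Result

**Definition 4.1.** For an *effective horizon* $h\in(0,T]$, let $\kappa=1/h-(1-\gamma)$ and $\lambda=1/(1+\kappa)$. The *geometric expansion* is

$$W_h=(1-\lambda)\sum_{H\ge0}\lambda^H\bar V_H\quad(h<T),\qquad W_T=\bar V_\infty .$$

We write $\hat A_h$ for its advantage estimate from Eq. (1).

To sample $W_h$, stop the rollout before each step with probability $1-\lambda$ and consult the critic. The mean rollout length is $1/\kappa$.

With $\beta=\gamma\lambda$, define

$$G(s,y)=\sum_{t\ge0}\beta^t\,\mathbf P^t(s,y),\qquad \omega_h(s)=(1-\beta)\,G(s,s)\le1 .$$

Thus $\omega_h(s)$ is the discounted fraction of time that a real trajectory from $s$ spends at $s$. The estimator does not use this quantity.

**Theorem 4.1.** *For every $h\in(0,T]$, the following hold with $B=B(h)$.*

1. (Mean value error) $\ \|W_h\circ\phi-V\|\le B$.
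2. (State-specific error) *For every $s$ with $\xi(s)>0$,*
$$|W_h(\phi(s))-V(s)|\le\omega_h(s)\,\frac{B}{\xi(s)} .$$
3. (Mean advantage error)
$$\operatorname{Err}(\hat A_h)\le2\delta+B\min\left\{2,\ \sqrt{\frac{12\ln(1+D/B)}{h}}\right\}.$$
4. (Advantage error at most pairs) *For $\eta\in(0,1)$, with probability at least $1-\eta$ over $(s,a)\sim\xi$,*
$$|\hat A_h(\phi(s),a)-A(s,a)|\le\frac1\eta\left(4\delta+\frac{12B}{\sqrt h}\right).$$

The proof is in Appendix A. Part (1) is the bound of Theorem 3.1, with the same constants.

Part (2) gains a factor of order $h$ at states that are not revisited quickly. Suppose that $h\ge1$ and that every return to $s$ takes at least $h$ steps. Since $1/\beta=1+1/(\gamma h)$, we have $\beta^h\le1/2$. Hence $G(s,s)\le2$ and $\omega_h(s)\le2/h$.

Parts (3) and (4) gain a factor $\sqrt h$, with no assumption on mixing or on the number of states. For instance, take $h=T$, $L_{\mathcal R}=0$ and $K=D=2T$. The advantage guarantee then improves from order $T^2L_{\mathbf P}$ to order $T^{3/2}L_{\mathbf P}$, up to the logarithmic factor.

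### 4.2 Choosing the Horizon

The function $B(h)$ is affine, so it is minimised at an endpoint. In contrast, $B(h)/\sqrt h\le\delta\sqrt h+L_V/\sqrt h$ has a trade-off. Define

$$h^*=\Big(1-\gamma+\frac{\delta}{2L_V}\Big)^{-1},$$

which corresponds to a mean rollout length of $2L_V/\delta$.

**Corollary 4.2.** *Let $\ell=\min\{L_V,T\delta\}$. Then $B(h^*)=\frac32h^*\delta\le3\ell$, and*

$$\operatorname{Err}(\hat A_{h^*})\le2\delta+\min\Big\{6\ell,\ \sqrt{54\,\delta\,\ell\,\ln(1+D/\ell)}\Big\}.\tag{2}$$

*If $\bar\pi$ gives every action probability at least $p_0$, an action $\hat a(s)$ maximising $\hat A_{h^*}(\phi(s),\cdot)$ satisfies*

$$\mathbb E_\xi\big[\max_aQ(s,a)-Q(s,\hat a(s))\big]\le \operatorname{Err}(\hat A_{h^*})/p_0 .$$

*Proof.* For every $h$ we have $B(h)=h(\delta+\kappa L_V)$. At $h^*$ this equals $\frac32h^*\delta$, and $h^*\le\min\{T,2L_V/\delta\}$. The square-root term in Theorem 4.1(3) becomes $\sqrt{18\,\delta B\ln(1+D/B)}$. Since $y\ln(1+D/y)$ is increasing in $y$, Eq. (2) follows. Finally, the loss from choosing $\hat a(s)$ is at most $\sum_a|\hat A_{h^*}(\phi(s),a)-A(s,a)|$. □

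The loss $L_V$ involves the unknown function $V$. The next rule replaces it by the disagreement between the expansion and the critic on visited states. Let

$$x=\max\{\delta,\ \min\{L_V,T\delta\}\}.\tag{3}$$

**Proposition 4.3.** *Try $\kappa=1,\frac12,\frac14,\dots$, with $h=1/(1-\gamma+\kappa)$, and stop as soon as $\kappa\,\|(W_h-\bar V_\theta)\circ\phi\|\le2\delta$. The rule terminates, and its output satisfies $\|W_h\circ\phi-V\|\le5x$ and*

$$\operatorname{Err}(\hat A_h)\le2\delta+\min\Big\{10x,\ 14\sqrt{\delta\,x\ln(1+D/x)}\Big\}.$$

The proof is in Appendix B.

## 5 OPTIMALITY OF THE GUARANTEES

In this section, an *estimator* is any procedure, possibly randomised, that sees the latent MDP, the encoder, the policy, the critic, $\xi$, and upper bounds on the losses. This includes every state-dependent or path-dependent horizon rule computed from these objects.

### 5.1 Optimality in Every MDP

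We first show that the single horizon $h^*$ is nearly optimal for all states at once.

**Theorem 5.1.** *Fix any instance of Section 3 and any estimator that is told the loss bounds $2\delta$ and $2L_V$. The estimator may also know $\mathbf P$. Let $\mathcal N$ be the set of MDPs that differ from $\mathcal M$ only in their bounded rewards and obey these loss bounds.*

1. *For every $s$ with $\xi(s)>0$, the estimator's expected error at $s$ is at least $\frac13\,\omega_{h^*}(s)B(h^*)/\xi(s)$ on some member of $\mathcal N$.*
2. *For every seminorm $|\cdot|_*$ on value functions, its expected error is at least $\frac13|W_{h^*}\circ\phi-V|_*$ on some member of $\mathcal N$.*

*Proof.* Take $h=h^*$ and $B=B(h^*)$, so that $B/h=\frac32\delta$. Suppose that a bounded function $u$ satisfies

$$\|(1+\kappa)u-\gamma\mathbf Pu\|\le B/h.\tag{4}$$

Then $(1+\kappa-\gamma)\|u\|\le B/h$, so $\|u\|\le B\le3L_V$. Since $\kappa h\le1$, we also have $\|u-\gamma\mathbf Pu\|\le B/h+\kappa B\le3\delta$.

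Define $\mathcal M_\pm$ by adding $\pm\frac13(u-\gamma\mathbf Pu)(y)$ to all rewards at each state $y$. Their values are $V\pm u/3$. The quantities $\xi$, $K$ and $L_{\mathbf P}$ are unchanged, the reward loss grows by at most $\delta$, and the critic loss grows by at most $L_V$. Hence $\mathcal M_\pm\in\mathcal N$. The estimator receives the same input on both, so by the triangle inequality its expected error is at least $|u|_*/3$ on one of them.

For (1), take $u(y)=(1-\beta)B\,G(y,s)/\xi(s)$ and $|u|_*=|u(s)|$. As $(1+\kappa)(1-\beta)=1/h$, we get $(1+\kappa)u-\gamma\mathbf Pu=(B/h)\mathbf 1_s/\xi(s)$, which gives Eq. (4). For (2), take $u=W_h\circ\phi-V$. It satisfies Eq. (4) by Eq. (6) in Appendix A. □

As in Theorem 3.1, no particular range is imposed here on the real rewards. The next result fixes that range, and its hard instances have transition errors only.

### 5.2 The Minimax Advantage Error

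We now treat $\delta$ and $L_V$ as budgets. Let $\mathcal C$ be the class of instances with all rewards in $[-1,1]$, $|\bar V_\theta|\le T$, $K=D=2T$, and losses within these budgets. We assume $\delta\le1$, since otherwise the model bound $T\delta$ exceeds the error of estimating every value by zero.

**Theorem 5.2.** *Let $\gamma\ge\frac12$, $0<\delta\le1$ and $L_V>0$. With $x$ as in Eq. (3), put*

$$\rho=\min\Big\{x,\ \sqrt{\delta\,x\log_2(K/x)}\Big\}.$$

*Then*

$$\frac{\rho}{56}\ \le\ \inf_{\text{estimators}}\ \sup_{\mathcal C}\ \mathbb E\operatorname{Err}(\hat A)\ \le\ 10\rho ,$$

*and $\hat A_{h^*}$ satisfies the upper bound. Moreover, if $\ell\ge2\delta$, every estimator of $V$ has expected mean error at least $\ell/64$ on some instance in $\mathcal C$.*

The proof is in Appendix C. The last statement shows that Theorem 4.1(1) has the right order. Advantages are therefore strictly easier to estimate than values.

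### 5.3 The Problem With Fixed Horizons

**Proposition 5.3.** *Under the assumptions of Theorem 5.2, for every $H\in\{0,1,\dots,\infty\}$ there is an instance in $\mathcal C$ on which the advantage estimate built from $\bar V_H$ has error at least $\frac1{10}\min\{L_V,\delta\sqrt T\}$.*

The proof is in Appendix D. For a comparison, fix $\delta$ and let $L_V=\delta\sqrt T$. Every fixed horizon has worst-case error $\Omega(\sqrt T)$, whereas the geometric expansion has error $O(T^{1/4}\sqrt{\ln T})$.

## 6 CONCLUSION

Local losses suffice for a state-specific guarantee on value expansion, and for an advantage guarantee at the geometric mean of the model and critic errors. Both are optimal up to constants at one finite mean rollout length, $2L_V/\delta$. Our results concern exact model expectations and the policy that collected the data. The effect of finitely many rollouts, and an empirical study of the horizon rule, remain open.

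## A PROOF OF THEOREM 4.1

We first show that if a function has small norm and small drift, then its expected next value depends only weakly on the action.

**Lemma A.1.** *Let $|f|\le D$, $\|f\|\le\alpha$ and $\|f-\mathbf Pf\|\le\varepsilon$, where $\alpha,\varepsilon>0$. For $(s,a)\sim\xi$, put $X=\mathbf P_af(s)$ and $Y=\mathbf Pf(s)$. Then, for all $t>0$,*

$$\mathbb E|X-Y|\le\min\Big\{2\alpha,\ \sqrt{6\alpha\varepsilon\ln(1+D/\alpha)}\Big\},\qquad \Pr(|X-Y|>t)\le\frac{4\sqrt{\alpha\varepsilon}}{t}.$$

*Proof.* Stationarity gives $\mathbb E|X|,\mathbb E|Y|\le\alpha$, and hence the bound $2\alpha$.

Let $\Phi$ be convex and continuously differentiable, with $|\Phi'|\le\Lambda$ on $[-D,D]$. Set

$$\Delta=\Phi(X)-\Phi(Y)-\Phi'(Y)(X-Y)\ge0 .$$

The last term has mean zero because $\mathbb E[X\mid s]=Y$. If $s'$ is the successor of $(s,a)$, Jensen's inequality and stationarity give $\mathbb E\Phi(X)\le\mathbb E\Phi(f(s'))=\mathbb E\Phi(f(s))$. Therefore

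$$\mathbb E\Delta\le\mathbb E\big[\Phi(f(s))-\Phi(\mathbf Pf(s))\big]\le\Lambda\varepsilon.\tag{5}$$

First take $\Phi'(y)=\operatorname{sign}(y)\ln(1+|y|/\alpha)$, so that $\Lambda=\ln(1+D/\alpha)$ and $\Phi''(y)=1/(\alpha+|y|)$. Taylor's theorem gives

$$(X-Y)^2\le2\Delta\,(\alpha+|X|+|Y|).$$

By Cauchy–Schwarz and Eq. (5), $(\mathbb E|X-Y|)^2\le2\Lambda\varepsilon\cdot3\alpha$.

Next take $\Phi'(y)=\max\{-c,\min\{y,c\}\}$ for some $c>0$, so that $\Lambda=c$. Whenever $|X|,|Y|\le c$, we have $\Delta=(X-Y)^2/2$. Markov's inequality and Eq. (5) give

$$\Pr(|X-Y|>t)\le\frac{2\alpha}{c}+\frac{2c\,\varepsilon}{t^2}.$$

Choosing $c=t\sqrt{\alpha/\varepsilon}$ completes the proof. □

**The error equation.** Write $W=W_h$, $f=W\circ\phi-V$ and $e=\bar V_\theta\circ\phi-V$. Since $W$ is a mixture or a limit of the $\bar V_H$, we have $\max W-\min W\le K$ and $|f|\le D$. Define

$$d(s,a)=\hat Q(\phi(s),a)-\mathcal R(s,a)-\gamma\,\mathbf P_a(W\circ\phi)(s),\qquad d(s)=\mathbb E_{a\sim\bar\pi}d(s,a).$$

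The expectations of $W$ under two distributions differ by at most $K$ times their total variation distance. Hence $\|d\|\le\mathbb E_\xi|d(s,a)|\le\delta$.

Because $\bar{\mathcal B}$ is affine, Definition 4.1 gives $(1+\kappa)W=\bar{\mathcal B}W+\kappa\bar V_\theta$. The Bellman equation for $V$ gives $(\bar{\mathcal B}W)\circ\phi=V+\gamma\mathbf Pf+d$. Combining the two,

$$(1+\kappa)f-\gamma\mathbf Pf=g,\qquad\text{where } g=d+\kappa e\ \text{ and }\ \|g\|\le\delta+\kappa L_V=B/h.\tag{6}$$

**Part (1).** Eq. (6) implies $(1+\kappa-\gamma)\|f\|\le B/h$, and $1+\kappa-\gamma=1/h$.

**Part (2).** Solving Eq. (6) gives $f(s)=\lambda\sum_yG(s,y)g(y)$. The support of $\xi$ is closed under $\mathbf P$. On this support, define the reversed Markov kernel

$$\mathbf P^\dagger(y,y')=\xi(y')\mathbf P(y',y)/\xi(y),$$

and let $G^\dagger=\sum_t\beta^t(\mathbf P^\dagger)^t$. Conditioning on the first visit to $s$ shows that $G^\dagger(y,s)\le G^\dagger(s,s)=G(s,s)$. Hence

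$$\xi(s)G(s,y)=\xi(y)G^\dagger(y,s)\le\xi(y)G(s,s).$$

It follows that $|f(s)|\le\lambda G(s,s)\|g\|/\xi(s)$. Since $\lambda/h=1-\beta$, this proves (2).

**Part (3).** We have $\hat Q(\phi(s),a)-Q(s,a)=d(s,a)+\gamma\mathbf P_af(s)$. Subtracting the mean over actions gives

$$\hat A_h(\phi(s),a)-A(s,a)=\big(d(s,a)-d(s)\big)+\gamma\big(\mathbf P_af(s)-\mathbf Pf(s)\big).\tag{7}$$

The first term has mean absolute value at most $2\delta$. Eq. (6) can be rewritten as $\gamma(f-\mathbf Pf)=g-f/h$, so part (1) gives $\|f-\mathbf Pf\|\le2B/(\gamma h)$. Applying Lemma A.1 with $\alpha=B$ and $\varepsilon=2B/(\gamma h)$ proves (3).

**Part (4).** By Markov's inequality, the first term of Eq. (7) exceeds $4\delta/\eta$ in absolute value with probability at most $\eta/2$. By Lemma A.1, the second exceeds $t$ in absolute value with probability at most $4\sqrt2\,B/(t\sqrt h)$. For $t=12B/(\eta\sqrt h)$, this is less than $\eta/2$. □

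## B PROOF OF PROPOSITION 4.3

We keep the notation of Appendix A. The tested quantity is $\kappa\|f-e\|$. Since $\|f\|\le B\le\delta/\kappa+L_V$, it is at most $\delta+2\kappa L_V$. The test therefore succeeds whenever $\kappa\le\delta/(2L_V)$.

At termination, either $\kappa=1$ or the test failed at $2\kappa$. Thus $\delta/\kappa\le\max\{\delta,4L_V\}$, and so $\|f\|\le5\max\{\delta,L_V\}$.

By Eq. (6) and the stopping condition,

$$\|f-\gamma\mathbf Pf\|=\|d-\kappa(f-e)\|\le3\delta .$$

This gives $\|f\|\le3T\delta$, and hence $\|f\|\le5x$. It also gives

$$\gamma\|f-\mathbf Pf\|\le3\delta+(1-\gamma)\|f\|\le6\delta .$$

Apply Lemma A.1 to Eq. (7) with $\alpha=5x$ and $\varepsilon=6\delta/\gamma$, and note that $\sqrt{180}<14$. □

## C PROOF OF THEOREM 5.2

**Upper bound.** We have $\delta,\ell\le x\le K/2$. The first branch of Eq. (2) gives an error of at most $8x$. For the second, use the monotonicity of $y\ln(1+K/y)$ and the inequality $\ln(1+y)\le1.1\log_2y$ for $y\ge2$. The error is at most

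$$\big(2+\sqrt{59.4}\big)\sqrt{\delta x\log_2(K/x)}\le10\sqrt{\delta x\log_2(K/x)}.$$

**Two elementary facts.** Since $T\ge2$, we have $\gamma^n\ge(1-1/T)^T\ge\frac14$ for all $n\le T$.

Let $S_m$ be a sum of $m$ independent uniform signs. Let $\operatorname{maj}$ be their majority, with ties broken by the first sign. This function is odd and monotone. Hölder's inequality and $\mathbb ES_m^4\le3m^2$ give

$$\mathbb E[S_m\operatorname{maj}]=\mathbb E|S_m|\ge\frac{(\mathbb ES_m^2)^{3/2}}{(\mathbb ES_m^4)^{1/2}}\ge\sqrt{m/3}.\tag{8}$$

**A pair of MDPs.** Put $N=x/\delta\in[1,T]$. Fix an integer $1\le n\le N$ and let $p=n\delta/T$. Let $\psi:\{\pm1\}^n\to[-1,1]$ be an odd function with $\mathbb E|\psi|=p$. We choose $n$ and $\psi$ below.

The actions are $\pm1$, the policy is uniform, and $\phi$ is the identity. For $\sigma\in\{\pm1\}$, the MDP $\mathcal M_\sigma$ has two kinds of states.

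- *Tree states* are the action strings $(a_1,\dots,a_t)$ with $0\le t<n$, and have reward zero. Each action is appended to the string. After the $n$-th action, the process moves to the reward state $\sigma\operatorname{sign}\psi$ with probability $|\psi(a_1,\dots,a_n)|$, and to the root otherwise.
- *Reward states* $+1$ and $-1$ pay $+1$ and $-1$. Each repeats with probability $\gamma$ and otherwise returns to the root.

The latent model is the same for both values of $\sigma$. It is exact except after the $n$-th action, where it enters each reward state with probability $|\psi|/2$. The critic is zero on the tree and $\pm U$ on the reward states, where $U=1/(1-\gamma^2)\in[T/2,T]$.

A cycle from the root has mean length $n+pT=n(1+\delta)\le2n$. Each tree level therefore has stationary mass $1/(n+pT)$, spread uniformly. As $\psi$ is odd, the two reward states have equal mass. Thus $\xi$, and with it the whole input of the estimator, does not depend on $\sigma$.

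Let $\psi_t=\mathbb E[\psi\mid a_1,\dots,a_t]$, so that $\psi_0=0$. The Bellman equations are solved by $V(\pm1)=\pm U$ and, at level $t$,

$$V=\sigma\gamma^{n-t}U\psi_t,\qquad A=\sigma\gamma^{n-t}U(\psi_{t+1}-\psi_t).\tag{9}$$

**The losses.** We have $L_{\mathcal R}=0$ and $L_{\mathbf P}\le p/(2n)$, so $\gamma KL_{\mathbf P}\le\delta$. The critic loss is at most $Up\le n\delta\le x$, and $x\le L_V$ whenever $x>\delta$. If $x=\delta$, then $n=1$ and the critic is exact. Both instances therefore belong to $\mathcal C$.

**Lower bound for advantages.** Choose

$$J=\min\{N,\log_2(K/x)\}\ge1,\qquad j=\lfloor J\rfloor,\qquad m=\lfloor N/j\rfloor,\qquad n=jm .$$

Then $j\ge J/2$ and $N/2\le n\le N$. Split the $n$ actions into $j$ blocks of length $m$. Let $\psi=\pm2^{j-1}p$ if all block majorities equal $\pm1$, and let $\psi=0$ otherwise. This function is odd and has $\mathbb E|\psi|=p$. It is bounded by one, because $2^{j-1}\le T/x$ and $p\le x/T$.

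Independence of the blocks and Eq. (8) give

$$\sum_{t=0}^{n-1}\mathbb E|\psi_{t+1}-\psi_t|\ \ge\ \sum_{t=0}^{n-1}\mathbb E[a_{t+1}\psi]\ =\ pj\,\mathbb E|S_m|\ \ge\ pj\sqrt{m/3}.$$

The two MDPs have opposite advantages, so any estimator has expected error at least $\mathbb E_\xi|A|$ on one of them. By Eq. (9),

$$\mathbb E_\xi|A|\ \ge\ \frac1{2n}\cdot\frac14\cdot\frac T2\cdot pj\sqrt{\frac m3}\ =\ \frac{\delta\sqrt{nj}}{16\sqrt3}\ \ge\ \frac{\delta\sqrt{NJ}}{32\sqrt3}\ \ge\ \frac{\rho}{56},$$

where the last step uses $\delta\sqrt{NJ}=\rho$.

**Lower bound for values.** If $\ell\ge2\delta$, then $x=\ell$ and $N\ge2$. Choose $n=\lfloor N\rfloor$ and $\psi=pa_1$. Levels $1,\dots,n-1$ have total mass at least $(n-1)/(2n)\ge\frac14$. On these levels, the two value functions are opposite and have magnitude at least $Up/4\ge n\delta/8$. Every estimator therefore has expected mean error at least $n\delta/32\ge\ell/64$ on one of the two MDPs. □

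## D PROOF OF PROPOSITION 5.3

In both cases below, the actions are uniform signs, the state records the last $n$ actions, and $\phi$ is the identity. The latent transitions are exact. All real rewards are zero, so $V=0$ and $A=0$.

**Case $H<\lfloor T\rfloor$.** Take $n=H+1$ and exact latent rewards. Let the critic equal $c$ times the oldest recorded action, where $c=\min\{L_V,T\}$. After $H+1$ steps, the oldest recorded action is the initial action $a$. Hence $\hat A(s,a)=\gamma^{H+1}ca$, and the error is at least $c/4\ge\frac14\min\{L_V,\delta\sqrt T\}$.

**Case $H\ge\lfloor T\rfloor$.** Take $n=\lfloor T\rfloor$, the exact critic, and $\bar{\mathcal R}(s,a)=\delta\operatorname{maj}(s)$, so that $L_{\mathcal R}=\delta$. Let $s_t$ be the state $t$ steps after $(s,a)$. For $1\le t\le n$, the action $a$ occupies position $t$ of $s_t$. For all other $t$, it is independent of $s_t$. Since $\operatorname{maj}$ is monotone, each position has nonnegative correlation with it. By Eq. (8),

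$$\operatorname{Err}(\hat A)\ \ge\ \mathbb E[a\,\hat A(s,a)]\ =\ \delta\sum_{t=1}^n\gamma^t\,\mathbb E[a\operatorname{maj}(s_t)]\ \ge\ \frac\delta4\sqrt{\frac n3}\ \ge\ \frac{\delta\sqrt T}{10},$$

where we used $n\ge T/2$. □
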